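# A Necessary and Sufficient Condition for Uniqueness in Optimal Control under Stochastic Target Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouchard, Elie and Imbert showed that the value function $V$ of a control problem with an almost sure terminal constraint solves a state-constrained Hamilton–Jacobi–Bellman equation on the epigraph of the target value function $w$. We determine when this equation characterizes $V$. As in their work, the coefficients are Lipschitz, the control set is closed and possibly unbounded, $w$ is merely continuous, and the geometric dynamic programming principle is in force. For a bounded uniformly continuous reward, all bounded solutions have the same semicontinuous envelopes as $V$ if and only if two conditions hold, which exclude instantaneous loops and explosion. For bounded controls both conditions are automatic, and continuous rewards of polynomial growth are allowed. We use no ellipticity, inward pointing condition, feedback selection or Dirichlet datum. Even when uniqueness fails, the lower envelope of $V$ is the smallest bounded supersolution.

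**Key words:** stochastic target, state constraint, comparison principle, discontinuous viscosity solutions.

**Mathematical subject classifications:** Primary 93E20, 49L25; secondary 35B51.

## 1 Introduction

This paper concerns the PDE characterization of
$$V(t,z):=\sup\big\{\mathbb E[f(Z^\nu_{t,z}(T))]\ :\ g(Z^\nu_{t,z}(T))\ge0\ \ \mathbb P\text{-a.s.}\big\},\tag{1.1}$$
where $Z^\nu=(X^\nu,Y^\nu)$ is a controlled diffusion in $\mathbb R^d\times\mathbb R$ and $g(x,y)$ is non-decreasing in $y$. The constraint can be met above the graph of the value function $w$ of a stochastic target problem [17]. The main theorem of Bouchard, Elie and Imbert [4, Theorem 3.1] states that, for continuous $w$, the envelope $V^*$ is a viscosity subsolution of the Hamilton–Jacobi–Bellman equation on $\{y\ge w\}$ and $V_*$ is a supersolution on $\{y>w\}$. Under a Lipschitz selection assumption, it adds a supersolution condition on $\{y=w\}$. Whether these properties determine $V$ was left open.

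The classical comparison theorems for state constraints [16, 13, 12, 15, 6] rely on controls that push the state into the domain, or on extra regularity at the boundary. In general no such control exists here, since $w$ is the lowest viable level.

The closest recent results assume a smooth boundary. Bouchard, Gnecco Heredia, Moreau and Pham [5] treat an expectation constraint under uniform ellipticity. They derive a Dirichlet condition, and obtain comparison for approximating problems with a truncated martingale control. Bayraktar, Ding and Ekren [2] identify the Dirichlet datum for smooth $w$. They assume, among other things, a bound on the drift of $Y-w(\cdot,X)$, lower semicontinuity of the set of boundary controls, and comparison for the boundary equation. The level-set method [3, 8] characterizes an auxiliary function instead, and needs optimal controls to exist.

We work with the original equation and a merely continuous $w$. Under the standing assumption of Section 2, we prove the following.

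1. For bounded uniformly continuous $f$, comparison and uniqueness among bounded functions are both *equivalent* to two conditions, (A) and (N), which do not involve $f$ (Theorem 3.2). For bounded controls no condition is needed, and $f$ may be any continuous function of polynomial growth (Corollary 3.1).
2. For bounded uniformly continuous $f$ and any closed control set, $V_*$ is the smallest bounded supersolution. It is also the value of an unconstrained exit problem with a constant boundary reward (Theorem 3.1).
3. The selection assumption can be removed from [4, Theorem 3.1] when the controls are bounded or satisfy the coercivity condition of [4] (Proposition 3.1).

Comparison holds after an infinitesimal shift in $y$, and uniqueness means equality of the semicontinuous envelopes. This cannot be improved, because $V$ may jump inside the domain (Section 4.2). Section 4.3 shows that the hypotheses of [4, Theorem 3.1] alone do not imply uniqueness.

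The proofs rest on two observations.

1. Two trajectories with the same control and the same $x$ never meet, and the logarithm of their distance has bounded drift and volatility. We therefore replace the fixed inward translation of Soner [16] by a *free* vertical shift, penalized on a logarithmic scale. This shows that the gap between a subsolution and a supersolution is a subsolution with zero reward wherever it is positive, even if the Hamiltonian is discontinuous.
2. The set where the lower envelope of the Hamiltonian is finite does not depend on the state. This allows us to treat the relaxed terminal condition, and to prove that (A) is necessary by a separation argument.

Condition (A) is a second order relative of the criterion found by Atar, Budhiraja and Williams [1] for singular control in a bounded convex set. It also resembles the existence of strictly plurisubharmonic functions in [11]. The link between non-explosion and maximum principles goes back to Khas'minskii; see [14] for nonlinear equations. Switching to a viable control just before the exit time is an idea used in [6] and [5], and our dynamic programming argument follows the spirit of [7].

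Section 2 sets up the problem and Section 3 states the results. Section 4 gives examples and Section 5 discusses the scope of the results. The proofs are in Section 6 and the Appendix.

**Notations.** We write $z=(x,y)$ and $\zeta=(t,z)$. The unit vector in the $y$ direction is $e$, and $\zeta+re:=(t,z+re)$. The space $\mathbb R^{d+1}\times\mathbb S^{d+1}$, where $\mathbb S^{d+1}$ denotes the symmetric matrices, carries the scalar product $\langle(b,S),(q,A)\rangle:=b^\top q+\mathrm{Tr}[SA]$. We set $J\varphi:=(D\varphi,D^2\varphi)$, with derivatives taken in $z$. Open balls are denoted by $B_r(\cdot)$, or by $B_r$ when centered at $0$.

## 2 The constrained control problem

### 2.1 Formulation

We work on the Wiener space over $[0,T]$, with $d$-dimensional coordinate process $W$ and the augmented filtration. Let $U\subset\mathbb R^d$ be closed and non-empty. Let $\mathcal U$ be the set of progressively measurable $U$-valued processes in $L^2([0,T]\times\Omega)$, and $\mathcal U^t$ the subset of those adapted to $W_{\cdot\vee t}-W_t$. The process $Z^\nu_{t,z}=(X,Y)$ equals $z$ up to time $t$ and then solves
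$$dX=\mu_X(X,\nu)\,ds+\sigma_X(X,\nu)\,dW,\qquad dY=\mu_Y(Z,\nu)\,ds+\sigma_Y(Z,\nu)^\top dW .$$
The coefficients are $L$-Lipschitz in the state and the control. We write $\mu_Z,\sigma_Z$ for the coefficients of $Z$.

The function $g$ is Borel, and non-decreasing and right-continuous in $y$. The reward $f$ is continuous throughout. Set
$$\mathcal U_{t,z}:=\{\nu\in\mathcal U: g(Z^\nu_{t,z}(T))\ge0\text{ a.s.}\},\qquad w(t,x):=\inf\{y:\mathcal U_{t,x,y}\neq\emptyset\}.$$
The supremum in (1.1) is over $\mathcal U_{t,z}$.

We use two standard facts. The first is *conditioning* [9]. Let $\theta$ be a $[t,T]$-valued stopping time. For almost every $\omega$, the conditional law of $Z^\nu_{t,z}(\cdot\vee\theta)$ given $\mathcal F_\theta$ is that of the process started at $(\theta,Z^\nu_{t,z}(\theta))(\omega)$ with some control in $\mathcal U^{\theta(\omega)}$. In particular, restricting to controls independent of $\mathcal F_t$, as in [4], changes neither $w$ nor $V$.

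The second follows by linearizing the equation for $Y$. For $r>0$,
$$Z^\nu_{t,z+re}-Z^\nu_{t,z}=r\,\mathcal E\,e,\qquad d\mathcal E=\mathcal E\,(\alpha\,ds+\beta^\top dW),\quad\mathcal E(t)=1,\quad|\alpha|,|\beta|\le L.\tag{2.1}$$
Hence $\mathcal E>0$ and $\mathbb E[\mathcal E(T)]\le\exp(LT)$.

### 2.2 The state constraint

**Standing assumption.**

**(S1)** On $[0,T)\times\mathbb R^d$, $w$ coincides with a continuous function on $[0,T]\times\mathbb R^d$, still denoted by $w$, such that $g(x,w(T,x))\ge0$ for all $x$.

We define the following subsets of $[0,T]\times\mathbb R^{d+1}$:
$$O:=\{y>w(t,x)\},\qquad O_0:=O\cap\{t<T\},\qquad\bar O:=\{y\ge w(t,x)\}.$$

**(S2)** Let $t<T$, let $\nu\in\mathcal U^t$ be bounded, and let $\theta$ be a $[t,T]$-valued stopping time of $W_{\cdot\vee t}-W_t$. If $(\theta,Z^\nu_{t,z}(\theta))$ takes its values in a compact subset of $O$, then some element of $\mathcal U_{t,z}$ coincides with $\nu$ on $[t,\theta)$.

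Condition (S1) is the standing assumption of [4]. Condition (S2) is a special case of the geometric dynamic programming principle [17], as stated in [4, Corollary 2.1]. We list it as a hypothesis because, for unbounded $U$, its proof requires the pasted control to remain square integrable. No such question arises for bounded $U$.

By (S2), $\mathcal U_{t,z}\ne\emptyset$ on $O_0$. Conditioning at rational times and continuity give
$$(s,Z^\nu_{t,z}(s))\in\bar O\ \text{ for all }s\in[t,T],\qquad\text{whenever }t<T\text{ and }\nu\in\mathcal U_{t,z}.\tag{2.2}$$
For a function $v$ on $O_0$, we denote by $v^*$ and $v_*$ its upper and lower limits from $O_0$. They are defined on $\bar O$.

## 3 Characterization of the value function

### 3.1 The equation and a formal discussion

For $a\in U$ and $j\in\mathbb R^{d+1}\times\mathbb S^{d+1}$, let
$$c(z,a):=\big(\mu_Z,\tfrac12\sigma_Z\sigma_Z^\top\big)(z,a),\qquad H(z,j):=\inf_{a\in U}-\langle c(z,a),j\rangle\in[-\infty,\infty).$$
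The function $H$ is upper semicontinuous, and $H_*$ denotes its lower semicontinuous envelope. We write $H\varphi$ for $H(z,J\varphi)$, and similarly $H_*\varphi$. Test functions are $C^2$.

**Definition 3.1.** (i) An upper semicontinuous function $u:\bar O\to\mathbb R$ is a *subsolution for $f$* if, whenever $u-\varphi$ has a local maximum on $\bar O$ at $\zeta=(t,z)$,
$$(-\partial_t\varphi+H_*\varphi)(\zeta)\le0\quad\text{if }t<T,\tag{3.1}$$
$$u(\zeta)\le f(z)\quad\text{if }t=T\text{ and }H_*\varphi(\zeta)>-\infty.\tag{3.2}$$
It is a subsolution *on $E$* if this is required only for $\zeta\in E$.

(ii) A lower semicontinuous function $v$ on $O_0$, bounded on bounded sets, is a *supersolution for $f$* if $-\partial_t\varphi+H\varphi\ge0$ at each local minimum of $v-\varphi$ in $O_0$, and $v_*(T,z)\ge f(z)$ for $(T,z)\in O$. We always extend $v$ to $\bar O$ by $v_*$.

(iii) A locally bounded function on $\bar O$ is a *solution* if its upper semicontinuous envelope is a subsolution and its lower semicontinuous envelope on $O_0$ is a supersolution.

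When we regard $V$ as a function on $\bar O$, we set it equal to $V^*$ outside $O_0$. Definition 3.1 is the system (3.7)–(3.10) of [4] without the supersolution condition on $\{y=w\}$, to which we return in Section 3.3.

**The form of comparison.** By (2.1) and (2.2), raising the initial value of $Y$ moves an admissible trajectory into $O$, where the supersolution inequality is available. This suggests comparing $u$ with a slightly shifted $v$. Define the *gap*
$$\Gamma_{u,v}(\zeta):=\limsup_{\bar O\ni\zeta'\to\zeta,\ r\downarrow0}\big[u(\zeta')-v(\zeta'+re)\big]^+,\qquad\zeta\in\bar O .$$
It is upper semicontinuous. We write $u\preceq v$ if $\Gamma_{u,v}\equiv0$. This implies
$$u(\zeta)\le\liminf_{r\downarrow0}v(\zeta+re)\ \text{ on }\bar O,\qquad\limsup_{r\downarrow0}u(\zeta-re)\le v(\zeta)\ \text{ on }O.\tag{3.3}$$
In particular, $u\le v$ on $O$ as soon as one of the two functions is continuous in $y$.

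**Instantaneous loops.** Let $\mathcal C$ be the compact set of all limits of $c(0,a_n)/|c(0,a_n)|$ with $a_n\in U$ and $|c(0,a_n)|\to\infty$. Set
$$G(j):=\max_{b\in\mathcal C}\langle b,j\rangle,\qquad\max\emptyset:=-\infty .$$
Formally, $\mathcal C$ describes the motions that take no time. If they can go on forever in a bounded set, the subsolution inequality gives no information there. The next condition excludes this.

**(A)** For each $R>0$ there is $\chi\in C^2(\mathbb R^{d+1})$ with $G(J\chi)<0$ on $\bar B_R$.

If $U$ is bounded, then $\mathcal C=\emptyset$ and (A) holds. The coercivity condition [4, Assumption 3.2] requires that either $U$ is bounded or, locally uniformly in $z$,
$$|\sigma_Y|\to\infty\quad\text{and}\quad|\mu_X|+|\mu_Y|+|\sigma_X|^2=o(|\sigma_Y|^2)\qquad\text{as }|a|\to\infty.\tag{3.4}$$
In the second case $\mathcal C\subset\{(0,ee^\top)\}$, and (A) holds with $\chi=-y^2$.

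**Explosion.** Let $\tau:=\inf\{s\in[t,T]:(s,Z^\nu_{t,z}(s))\notin O\}$, with $\inf\emptyset=\infty$, and
$$p_R(t,z):=\sup_{\nu\in\mathcal U}\mathbb P\big[\,|Z^\nu_{t,z}(s)|>R\text{ for some }s\in[t,T]\text{ with }s<\tau\big].$$
If the state can reach infinity inside $O$, a solution may collect an arbitrary reward there. The second condition excludes this.

**(N)** As $R\to\infty$, $p_R\to0$ uniformly on bounded subsets of $O_0$.

### 3.2 Main results

The first result needs neither (A) nor (N).

**Theorem 3.1 (Minimality).** *Let $f$ be bounded and uniformly continuous. Then $V$ is a solution, and $V_*$ is the smallest bounded supersolution. For every constant $m\le\inf f$ and every $(t,z)\in O_0$,*
$$V_*(t,z)=\lim_{r\downarrow0}V(t,z-re)=\sup_{\nu\in\mathcal U}\mathbb E\big[f(Z^\nu_{t,z}(T))\mathbf 1_{\{\tau=\infty\}}+m\mathbf 1_{\{\tau\le T\}}\big].\tag{3.5}$$
*The supremum may be restricted to bounded controls.*

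The next theorem is the main result.

**Theorem 3.2 (Uniqueness criterion).** *Let $f$ be bounded and uniformly continuous. The following are equivalent.*

*(a) $u\preceq v$ for every bounded subsolution $u$ and every bounded supersolution $v$.*

*(b) Every bounded solution has upper semicontinuous envelope $V^*$.*

*(c) Conditions (A) and (N) hold.*

*In this case $V^*$ is the largest bounded subsolution. Moreover, every bounded solution $\Phi$ has lower envelope $V_*$ on $O_0$ and satisfies*
$$\lim_{r\downarrow0}\Phi(\zeta+re)=V^*(\zeta)\ \text{ on }\bar O\cap\{t<T\},\qquad\lim_{r\downarrow0}\Phi(\zeta-re)=V_*(\zeta)\ \text{ on }O_0.\tag{3.6}$$
*For each $t<T$ and each $x$, we have $\Phi(t,x,y)=V(t,x,y)$ for all but countably many $y>w(t,x)$.*

Unbounded functions can be compared with the help of a Lyapunov function.

**Theorem 3.3 (Comparison with growth).** *Assume (A). Let $\Lambda>0$ be $C^2$ near $\bar O$, with $-\partial_t\Lambda+H\Lambda\ge0$ on $O_0$. Let $v$ be a supersolution, and let $u$ be a subsolution on $\{u>\inf v\}$, for the same continuous $f$. If $(u^++v^-)/\Lambda\to0$ as $|z|\to\infty$ in $\bar O$, uniformly in $t$, then $u\preceq v$.*

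**Remark 3.1.** If in addition $\Lambda\to\infty$ as $|z|\to\infty$ in $\bar O$, Theorem 3.3 applies to all bounded functions. By Theorem 3.2, condition (N) then holds.

**Corollary 3.1 (Bounded controls).** *Let $U$ be bounded and let $f$ be continuous with polynomial growth. Then $V$ is a solution. Statements (a), (b) and the final assertions of Theorem 3.2 hold with "bounded" replaced by "of polynomial growth".*

### 3.3 The supersolution condition on the spatial boundary

Let $t_0<T$ and $z_0=(x_0,w(t_0,x_0))$. Let $\phi\in C^{1,2}$ be such that $w-\phi$ has a strict local maximum, equal to $0$, at $(t_0,x_0)$. With $\mathcal L_X^a$ the space-time generator of $X$, set
$$U_\gamma(t,z):=\{a\in U:\ \sigma_Y(z,a)=\sigma_X(x,a)^\top D\phi(t,x),\ \ \mu_Y(z,a)-\mathcal L^a_X\phi(t,x)\ge\gamma\}.$$
The boundary condition in [4, (3.7)] reads $-\partial_t\varphi+F^{\phi*}\varphi\ge0$. By [4, (3.4)], $F^{\phi*}$ is the upper relaxed limit, as $\gamma\downarrow0$, of the Hamiltonians in which the infimum is restricted to $U_\gamma$, with $\inf\emptyset=+\infty$. It is proved under [4, Assumption 3.1], which provides locally Lipschitz selections of the controls satisfying the equality in $U_\gamma$, close to any prescribed one.

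It is pointed out in [5, Introduction], in the context of expectation constraints, that this condition is void. We prove this for general dynamics, without assuming a selection when $U$ is bounded or (3.4) holds.

**Proposition 3.1.** *For all $\gamma,M>0$, every neighborhood of $(t_0,z_0)$ contains a point at which $U_\gamma\cap\bar B_M=\emptyset$. Consequently $F^{\phi*}(t_0,z_0,\cdot)\equiv+\infty$ if $U$ is bounded or (3.4) holds. The same is true under [4, Assumption 3.1] when $D\phi$ is Lipschitz.*

In these cases nothing is lost in Definition 3.1. The selection assumption enters [4, Theorem 3.1] only through this boundary condition [4, Remark 3.2]. It can therefore be dropped when $U$ is bounded or (3.4) holds.

## 4 Examples

### 4.1 Portfolio choice with a floor

Suppose that $w\ge0$ and that, for all $a\in U$,
$$|\mu_X|+|\sigma_X|\le C(1+|x|),\qquad|\mu_Y|\le C(1+|y|+|\sigma_Y|).$$
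Here $X$ is a factor process and $Y$ is a wealth process with a bounded market price of risk. The market may be incomplete, the wealth dynamics nonlinear, and the set $U$ non-convex and unbounded.

Again $\mathcal C\subset\{(0,ee^\top)\}$, so (A) holds. Fix $\gamma\in(0,1)$ and $p\ge1$. For $y\ge0$ and $s:=|\sigma_Y|/(1+y)$, the generator applied to $(1+y)^\gamma$ is at most
$$\gamma(1+y)^\gamma\big[C+Cs-\tfrac{1-\gamma}2s^2\big]\le C'(1+y)^\gamma .$$
Hence $\Lambda:=\exp(\lambda(T-t))\big[(1+|x|^2)^p+(1+y)^\gamma\big]$ satisfies the conditions of Theorem 3.3 for large $\lambda$. Under the standing assumption, all the assertions of Theorem 3.2 therefore hold.

### 4.2 The shift cannot be removed

Take $d=2$, $T=3$, $U=[0,1]^2$, no diffusion, $g=y$, $f=x_2$, and
$$\mu_X=(-a_1,a_2),\qquad\mu_Y=-a_1-a_2\min(x_1^+,1).$$
Since $Y$ is non-increasing and $a=0$ freezes the state, $w\equiv0$. Let $t<1/2$ and $0<x_1<1/2$.

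If $y\ge x_1$, use $a=(1,0)$ until $X_1=0$, and then $a=(0,1)$. This gives $V\ge x_2+2$.

If $0<y<x_1$, every admissible control satisfies
$$X_1(T)\ge X_1(T)-Y(T)=x_1-y+\int_t^T\nu_2\min(X_1^+,1)\,ds .$$
Thus $X_1(T)>0$. Since $X_1$ is non-increasing, it follows that $X_1(T)>X_1(T)\int_t^T\nu_2\,ds$. Hence $V\le x_2+1$.

Therefore $V^*\ge V_*+1$ at the interior points with $y=x_1$, although Corollary 3.1 applies.

### 4.3 Non-uniqueness under coercivity

Take $d=3$, $U=\mathbb R^3$ and $g=y-|x|^2$. Let $\xi=\xi(a):=a(1+|a|^2)^{-3/8}$, which is a diffeomorphism of $\mathbb R^3$, and set
$$\mu_X=0,\qquad\sigma_X=|\xi|^2I,\qquad\mu_Y=3|\xi|^4,\qquad\sigma_Y=2|\xi|^2\xi .$$
These coefficients are Lipschitz, since $|\xi|\le|a|^{1/4}$ and $|D\xi|\le C(1+|a|)^{-3/4}$.

The process $Y-|X|^2$ is a local martingale with an integrable supremum, and $a=0$ freezes the state. Hence $w=|x|^2$, and (S1) and (S2) hold. Condition (3.4) holds too. So does [4, Assumption 3.1], because the solutions of $\sigma_Y=\sigma_X^\top q$ are $a=0$ and $a=\xi^{-1}(q/2)$.

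Consider the bounded continuous function
$$u_0(t,x,y):=\big(T-t+|x|^{-2}-(T+1)|x|^{-1}\big)^+\mathbf 1_{\{|x|\ge1\}} .$$
It vanishes at $t=T$, and it solves $\partial_tu_0+\frac12|x|^4\Delta_xu_0=0$ where it is positive. Let $u_0-\varphi$ have a local maximum on $\bar O$ at $(t,x,y)$, with $t<T$.

If $u_0=0$ at this point, then $\partial_t\varphi\ge0$, and $a=0$ gives (3.1). Otherwise set $\tilde\varphi(t',x'):=\varphi(t',x',|x'|^2+y-|x|^2)$ and choose $a$ with $\xi(a)=x$. Then
$$\partial_t\varphi+\langle c(z,a),J\varphi\rangle=\partial_t\tilde\varphi+\tfrac12|x|^4\Delta_x\tilde\varphi\ge0 ,$$
which again gives (3.1).

Thus $u_0$ is a subsolution for $0$ that is positive on an open set, and (a) fails for $f=0$. By Theorem 3.2, (N) fails, and uniqueness fails for *every* bounded uniformly continuous reward.

## 5 Extensions and limitations

The proofs of Theorems 3.1–3.3 use the constraint only through three properties: the continuity of $w$, the inclusion (2.2), and (S2) for trajectories that stay in $O$ up to $\theta$. They therefore apply to constraints imposed on all of $[0,T]$, as in [4, Section 5.2], whenever these properties hold.

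We do not treat discontinuous $w$ or $f$. For unbounded controls, our conditions are necessary and sufficient in the class of bounded solutions. In classes of unbounded solutions we only have the sufficient condition of Theorem 3.3.

## 6 Proofs

Sections 6.1 and 6.2 are purely analytic. They are valid for any continuous function $w$, whether or not it is the target value function associated with $U$.

### 6.1 The Hamiltonian and the terminal condition

If $\mathcal C\neq\emptyset$, the function $G$ is continuous, sublinear, and non-decreasing in its matrix argument.

**Lemma 6.1.** *If $H(z,j)>-\infty$, then $G(j)\le0$. Moreover, $H_*(z,j)>-\infty$ if and only if $G(j)<0$.*

**Proof.** For $z$ in a bounded set, the Lipschitz property gives
$$|c(z,a)-c(0,a)|\le C(1+|c(0,a)|^{1/2})\qquad\text{for all }a\in U.\tag{6.1}$$
Let $b\in\mathcal C$ be generated by $(a_n)$. By (6.1), $c(z,a_n)/|c(0,a_n)|\to b$. Hence $\langle b,j\rangle>0$ implies $H(z,j)=-\infty$. If $\langle b,j\rangle\ge0$, this applies to $j+\varepsilon b$ for every $\varepsilon>0$, so $H_*(z,j)=-\infty$.

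Conversely, let $H_*(z,j)=-\infty$. There are $(z_n,j_n)\to(z,j)$ and $a_n\in U$ with $\langle c(z_n,a_n),j_n\rangle\to\infty$. By (6.1), $|c(0,a_n)|\to\infty$. Dividing by this quantity and passing to a subsequence gives $b\in\mathcal C$ with $\langle b,j\rangle\ge0$. $\square$

**Lemma 6.2.** *Let $\psi\in C^2(\mathbb R^{d+1})$.*

*(i) Let $u$ be a subsolution on $\{u>m\}$, where $m\ge-\infty$. If $u(T,\cdot)-\psi$ has a local maximum on $\{y\ge w(T,x)\}$ at $z$, and $u(T,z)>\max(m,f(z))$, then $G(J\psi(z))\ge0$.*

*(ii) Let $v$ be a supersolution. If $v(T,\cdot)-\psi$ has a local minimum at $z$, with $(T,z)\in O$, then $G(J\psi(z))\le0$.*

**Proof.** After modifying $\psi$ by a constant and a quartic term, the extremum equals $0$ and is strict on a closed ball $\bar B$ centered at $z$.

(i) Let $\zeta_k=(t_k,z_k)$ maximize $u-\psi-k(T-t)$ on $\bar O\cap([0,T]\times\bar B)$. As $k\to\infty$, we have $\zeta_k\to(T,z)$ and $u(\zeta_k)\to u(T,z)$. Suppose that $G(J\psi(z))<0$. By Lemma 6.1 and lower semicontinuity, $H_*\psi(z_k)\ge-C$ for large $k$. Then, for large $k$, (3.1) fails if $t_k<T$ and (3.2) fails if $t_k=T$.

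(ii) We may assume that $\{T\}\times\bar B\subset O$. Choose $(t_k,z_k)\to(T,z)$ in $O_0$ with $(v-\psi)(t_k,z_k)\to0$, and let $\varepsilon_k:=(T-t_k)/2$. Let $(s_k,z_k')$ minimize
$$v-\psi+(t-t_k)^2/\varepsilon_k^2\qquad\text{on }[t_k-\varepsilon_k,t_k+\varepsilon_k]\times\bar B .$$
The minimum is at most $o(1)$. Lower semicontinuity and strictness give $z_k'\to z$ and $(s_k-t_k)/\varepsilon_k\to0$. For large $k$ this is therefore a local minimum in $O_0$, and so $H\psi(z_k')>-\infty$. Lemma 6.1 gives $G(J\psi(z'_k))\le0$, and we let $k\to\infty$. $\square$

**Lemma 6.3.** *Let $u_n$ be locally uniformly bounded subsolutions for $f_n$ on $\{|z|<R_n\}$, where $R_n\to\infty$ and $f_n\to f$ locally uniformly. Then their upper relaxed limit is a subsolution for $f$. So is the upper semicontinuous envelope of the supremum of a non-empty family of subsolutions for $f$ that is uniformly bounded above.*

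**Proof.** Let $u$ be the limit or the envelope, and let $u-\varphi$ have a strict local maximum at $\zeta_0$. There are approximating functions $u_n$, and local maxima $\zeta_n\to\zeta_0$ of $u_n-\varphi$, with $u_n(\zeta_n)\to u(\zeta_0)$. If $t_0<T$, (3.1) passes to the limit.

Suppose that $t_0=T$ and (3.2) fails. Before choosing $\zeta_n$, add $\lambda(T-t)$ to $\varphi$, with $\lambda\geq 0$ so large that $-\partial_t\varphi+H_*\varphi>0$ near $\zeta_0$. Then $u_n$ violates (3.1) or (3.2) at $\zeta_n$ for large $n$. $\square$

### 6.2 The gap is a subsolution

**Proposition 6.1.** *Let $v$ be a supersolution, and let $u$ be a subsolution on $\{u>\inf v\}$, for the same $f$. Then $\Gamma:=\Gamma_{u,v}$ is a subsolution for $0$ on $\{\Gamma>0\}$.*

**Proof.** Let $\Gamma-\varphi$ have a local maximum at $\zeta_0$, with $\Gamma(\zeta_0)=\varphi(\zeta_0)>0$. We may assume that it is strict on a compact neighborhood $K$ of $\zeta_0$ in $\bar O$.

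**1. Choice of the shift.** Take $\zeta_n\to\zeta_0$ and $r_n\downarrow0$ with $u(\zeta_n)-v(\zeta_n+r_ne)\to\Gamma(\zeta_0)$. Fix $\eta>0$ and set
$$\pi_n(r):=\eta\Big(\sqrt{1+\log^2(r/r_n)}-1\Big).$$
Then
$$r|\pi_n'(r)|\le\eta,\qquad r^2|\pi_n''(r)|\le2\eta.\tag{6.2}$$
The function $u(\zeta)-v(\zeta+re)-\varphi(\zeta)$ is upper semicontinuous and bounded above on $K\times(0,1]$, and $\pi_n(0+)=\infty$. Hence
$$\Psi_n(\zeta,r):=u(\zeta)-v(\zeta+re)-\varphi(\zeta)-\pi_n(r)$$
attains its maximum on this set at some $(\hat\zeta_n,\hat r_n)$.

Since $\Psi_n(\hat\zeta_n,\hat r_n)\ge\Psi_n(\zeta_n,r_n)\to0$, the sequence $\pi_n(\hat r_n)$ is bounded. Thus $\hat r_n/r_n$ is bounded and $\hat r_n\to0$. By the definition of $\Gamma$, we have $\Gamma\ge\varphi$ at every cluster point of $(\hat\zeta_n)$. It follows that
$$\hat\zeta_n\to\zeta_0,\qquad u(\hat\zeta_n)-v(\hat\zeta_n+\hat r_ne)\to\Gamma(\zeta_0)>0 .$$

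Fix $n$ large, drop it from the notation, and put $\hat\zeta':=\hat\zeta+\hat re\in O$. Then $(\hat\zeta,\hat r)$ is a local maximum of $\Psi$ on $\bar O\times(0,\infty)$, and
$$u(\hat\zeta)>v(\hat\zeta')+|f(\hat z)-f(\hat z')|.\tag{6.3}$$
We make this maximum strict by adding $|\zeta-\hat\zeta|^4$ to $\varphi$ and $(r-\hat r)^4$ to $\pi$. This does not change their first two derivatives at $(\hat\zeta,\hat r)$.

**2. If $\hat t<T$, then**
$$(-\partial_t\varphi+H_*\varphi)(\hat\zeta)\le(L+L^2)\eta.\tag{6.4}$$
Let $P_k(s,\xi,r):=\frac k2(s^2+|\xi|^2)+\pi(r)$. Let $(\zeta_k,\zeta_k')$ maximize
$$(u-\varphi)(\zeta)-v(\zeta')-P_k(\zeta'-\zeta)$$
on a small compact neighborhood of $(\hat\zeta,\hat\zeta')$ in $\bar O\times O_0$. By the usual penalization argument [10, Proposition 3.7],
$$(\zeta_k,\zeta_k')\to(\hat\zeta,\hat\zeta'),\qquad k|x_k'-x_k|^2\to0,\qquad u(\zeta_k)\to u(\hat\zeta).$$

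We apply the theorem on sums [10, Theorem 3.2], with parameter $1/k$, on the locally compact sets $\bar O$ and $O_0$. Let $-(p,q)$ and $B$ be the gradient and the Hessian of $P_k$ at $\zeta'_k-\zeta_k$, where $p$ is the time component. The theorem gives $M,M'\in\mathbb S^{d+2}$ such that $((p,q),M)$ is in the closed superjet of $u-\varphi$ at $\zeta_k$, $((p,q),M')$ is in the closed subjet of $v$ at $\zeta_k'$, and
$$\alpha^\top M\alpha-\alpha'^\top M'\alpha'\le(\alpha-\alpha')^\top(B+2B^2/k)(\alpha-\alpha')\qquad\text{for all }\alpha,\alpha'.\tag{6.5}$$
Here
$$q=-(k(x_k'-x_k),\pi'),\qquad B+2B^2/k=\mathrm{diag}(3k,\,3kI,\,\pi''+2\pi''^2/k),$$
with $\pi'$ and $\pi''$ evaluated at $y_k'-y_k$.

Let $A,A'$ be the spatial blocks of $M,M'$, and put $j:=(q,A)$ and $j':=(q,A')$. Apply (6.5) to the columns of $\sigma_Z(z,a)$ and $\sigma_Z(z_k',a)$, with zero time component. Since $\mu_X$ and $\sigma_X$ do not depend on $y$, we obtain
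$$\langle c(z,a),j\rangle-\langle c(z_k',a),j'\rangle\le E_k(z)\qquad\text{for all }z\text{ and all }a\in U,$$
where
$$E_k(z):=Lk|x_k'-x_k||x_k'-x|+\tfrac32L^2k|x_k'-x|^2+L|\pi'||z_k'-z|+\tfrac12L^2\big(|\pi''|+2\pi''^2/k\big)|z_k'-z|^2 .$$
This function is continuous and does not depend on $a$. Since $|z'_k-z_k|\to\hat r$, (6.2) gives $\limsup_kE_k(z_k)\le(L+L^2)\eta$.

The supersolution property yields $\langle c(z_k',a),j'\rangle\le-p$ for all $a$. Therefore
$$H(z,i+j)\ge H(z,i)+p-E_k(z)\qquad\text{for all }(z,i).$$
Taking lower envelopes, the same inequality holds for $H_*$. By (6.3), $u(\zeta_k)>\inf v$ for large $k$, so the subsolution property gives
$$0\ge-\partial_t\varphi(\zeta_k)-p+H_*(z_k,J\varphi(\zeta_k)+j)\ge(-\partial_t\varphi+H_*\varphi)(\zeta_k)-E_k(z_k).$$
Letting $k\to\infty$ proves (6.4).

**3. If $\hat t=T$, then $G(J\varphi(\hat\zeta))\ge0$.** Perform the same doubling in the space variables only, with $t=t'=T$. We obtain $J\varphi(T,z_k)+j$ in the closed superjet of $u(T,\cdot)$ at $z_k$, and $j'$ in the closed subjet of $v(T,\cdot)$ at $z_k'$. Taking $\alpha=\alpha'$ in (6.5) gives $A\le A'$.

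Since $v(\hat\zeta')\ge f(\hat z')$, (6.3) shows that $u(\hat\zeta)>\max(\inf v,f(\hat z))$. Lemma 6.2 thus gives, for large $k$,
$$G(J\varphi(T,z_k)+j)\ge0\ge G(j')\ge G(j).$$
In particular $\mathcal C\ne\emptyset$. By subadditivity $G(J\varphi(T,z_k))\ge0$, and we let $k\to\infty$.

**4. Conclusion.** If $t_0<T$, then (6.4) holds at $\hat\zeta_n$ for large $n$. Letting $n\to\infty$ and then $\eta\to0$ gives (3.1).

If $t_0=T$, we must show that $H_*\varphi(\zeta_0)=-\infty$. Suppose not. Adding $\lambda(T-t)$ to $\varphi$ with $\lambda$ large, and using Lemma 6.1, we get
$$-\partial_t\varphi+H_*\varphi>L+L^2\quad\text{and}\quad G(J\varphi)<0\qquad\text{near }\zeta_0.$$
Apply Step 1 to this $\varphi$ with $\eta=1$. For large $n$, Step 2 excludes $\hat t_n<T$ and Step 3 excludes $\hat t_n=T$, a contradiction. $\square$

**Proposition 6.2.** *Assume (A). In the setting of Proposition 6.1, if $\Gamma$ vanishes outside a bounded set, then $u\preceq v$.*

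**Proof.** Let $\Gamma=0$ for $|z|\ge R$, and take $\chi$ from (A). Adding a constant, we may assume that $\chi\ge0$ on $\bar B_R$. By Lemma 6.1 and compactness, $H_*\chi\ge-C$ on $\bar B_R$ for some $C\ge0$. Put $\varphi:=\chi+(C+1)(T-t)$.

If $\Gamma\not\equiv0$, then for small $\varepsilon>0$ the function $\Gamma-\varepsilon\varphi$ has a positive maximum on $\bar O\cap\{|z|\le R\}$. At a maximum point, $\Gamma>0$, and hence $|z|<R$. There $-\partial_t(\varepsilon\varphi)+H_*(\varepsilon\varphi)\ge\varepsilon$. This contradicts Proposition 6.1, through (3.1) if $t<T$ and through (3.2) if $t=T$. $\square$

**Proof of Theorem 3.3.** Since $H(z,\cdot)$ is superadditive and positively homogeneous, $v+\varepsilon\Lambda$ is a supersolution for every $\varepsilon>0$. Its infimum is at least $\inf v$. Moreover,
$$\Gamma_{u,v+\varepsilon\Lambda}=(\Gamma_{u,v}-\varepsilon\Lambda)^+\le(u^++v^--\varepsilon\Lambda)^+ ,$$
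which vanishes outside a bounded set. Proposition 6.2 gives $\Gamma_{u,v}\le\varepsilon\Lambda$, and we let $\varepsilon\to0$. $\square$

### 6.3 The killed problem

Let $f\ge0$ be bounded and continuous, and let $R\in(0,\infty]$. For $(t,z)\in[0,T]\times\mathbb R^{d+1}$ and $Z=Z^\nu_{t,z}$, define the reward
$$\Xi:=\max\Big\{f(Z(T))\mathbf 1_{\{\tau=\infty\}},\ \mathbf 1_{\{|Z(s)|>R\text{ for some }s\in[t,T],\ s<\tau\}}\Big\}.$$
Set $I(t,z;\nu):=\mathbb E[\Xi]$ and $v_R:=\sup_{\nu\in\mathcal U}I(\cdot\,;\nu)$. For $f=0$ we have $v_R=p_R$. For $R=\infty$ we obtain the right-hand side of (3.5) with $m=0$.

**Proposition 6.3.** *(i) The function $v_R$ is lower semicontinuous, and its restriction to $O_0$ is a supersolution. The supremum may be restricted to bounded controls in $\mathcal U^t$.*

*(ii) The function $v_R^*$ is a subsolution on $\{|z|<R\}$.*

*(iii) Replace $U$ by a non-empty closed subset in the definitions of $v_R$ and $H$, keeping $O$ unchanged. Then (i) remains true, and (ii) holds on $\{|z|<R,\ v_R^*>0\}$.*

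**Proof.** (i) Since $O$ is relatively open, both events in $\Xi$ are open conditions on the pair (initial time, path). Thus $\Xi$ is a bounded lower semicontinuous function of this pair. The map $(t,z,\nu)\mapsto Z^\nu_{t,z}$ is continuous into $L^2(\Omega;C([0,T]))$, so $I$ is lower semicontinuous by Fatou's lemma. Hence so is $v_R$. The restriction on the controls follows from the density of bounded controls and from conditioning.

Fix $(t,z)\in O_0$, $s\in(t,T]$ and $a\in U$, and let $Z:=Z^a_{t,z}$. By Lindelöf's theorem, $v_R(s,\cdot)$ is the supremum of countably many of the lower semicontinuous functions $I(s,\cdot\,;\nu_i)$, with $\nu_i\in\mathcal U^s$. Use the control $a$ up to time $s$, and then the best of $\nu_1,\dots,\nu_n$ for the position $Z(s)$. Letting $n\to\infty$ gives
$$v_R(t,z)\ge\mathbb E\big[\mathbf 1_{\{s<\tau\}}v_R(s,Z(s))\big].$$
Let $\varphi\le v_R$ on a compact neighborhood of $(t,z)$ in $O_0$, with equality at $(t,z)$. The exit time $\theta$ from this neighborhood satisfies $\mathbb P[\theta\le s]=o(s-t)$. Hence
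$$\varphi(t,z)\ge\mathbb E[\varphi(s\wedge\theta,Z(s\wedge\theta))]-o(s-t).$$
Itô's formula yields $\partial_t\varphi+\langle c(z,a),J\varphi\rangle\le0$ at $(t,z)$, for every $a$. The terminal condition follows from lower semicontinuity, since $v_R(T,z)\ge f(z)$ for $(T,z)\in O$.

(ii) Write $u:=v_R^*\geq0$. Suppose that $u-\varphi$ has a strict local maximum, equal to $0$, at a point $\zeta_0$ with $|z_0|<R$, and that (3.1) or (3.2) fails there. If $t_0=T$, add $\lambda(T-t)$ to $\varphi$ with $\lambda$ large. We can then find $\rho,\kappa>0$ such that, on $N:=\bar O\cap\bar B_\rho(\zeta_0)$,
$$|z|<R,\qquad-\partial_t\varphi+H\varphi\ge0,$$
and
$$u\le\varphi-\kappa\ \text{ on }N\cap\partial B_\rho(\zeta_0),\qquad f\le\varphi-\kappa\ \text{ on }N\cap\{t=T\}.$$
If $t_0<T$, we take $\rho<T-t_0$, so that the last set is empty. For any control, $\varphi(\cdot,Z)$ is a bounded supermartingale as long as the process stays in $N$. Fix $\zeta\in O_0\cap B_\rho(\zeta_0)$.

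*Case 1: $u(\zeta_0)>0$.* We may assume that $\varphi\ge\kappa$ on $N$. Given $\nu\in\mathcal U$, let $\theta$ be the minimum of $\tau$, $T$ and the exit time from $B_\rho(\zeta_0)$. Since $|Z|<R$ up to $\theta$, conditioning gives $I(\zeta;\nu)\le\mathbb E[v_R(\theta,Z(\theta))]$.

The variable $v_R(\theta,Z(\theta))$ equals $0$ if $\theta=\tau$, and equals $f(Z(T))$ if $\theta=T<\tau$. Otherwise $(\theta,Z(\theta))\in O_0\cap\partial B_\rho(\zeta_0)$, where $v_R\le u$. In all cases it is at most $\varphi(\theta,Z(\theta))-\kappa$. Thus $v_R(\zeta)\le\varphi(\zeta)-\kappa$. This contradicts $u(\zeta_0)=\varphi(\zeta_0)$.

*Case 2: $u(\zeta_0)=0$.* Then $t_0<T$, because $f\ge0$. Take $\nu\in\mathcal U_\zeta$, and let $\theta$ be the exit time from $B_\rho(\zeta_0)$. By (2.2), the process stays in $N$ up to $\theta$. Hence $\varphi(\zeta)\ge\mathbb E[\varphi(\theta,Z(\theta))]\ge\kappa$. This contradicts $\varphi(\zeta_0)=0$ as $\zeta\to\zeta_0$.

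(iii) Only Case 2 used the relation between $O$ and $U$. $\square$

Taking $f=0$ and $R=\infty$ shows that the zero function is a subsolution for $0$.

**Proof of Theorem 3.1.** Subtracting $m$ from $f$, we may assume that $m=0$ and $f\ge0$. Write $\hat V:=v_\infty$.

**1.** Let $(t,z)\in O_0$, let $\nu\in\mathcal U^t$ be bounded, and put $Z:=Z^\nu_{t,z}$. Let $\theta_n$ be the first time at which $Y-w(\cdot,X)\le1/n$ or $|Z|\ge n$, capped at $T$. For large $n$, (S2) applies to $\theta_n$ and gives
$$V(t,z)\ge\mathbb E[f(Z(T))\mathbf 1_{\{\theta_n=T\}}].$$
On $\{\tau=\infty\}$ we have $\theta_n=T$ for large $n$. Fatou's lemma yields $V\ge\hat V$ on $O_0$.

**2.** Let $\nu\in\mathcal U_{t,z}$ and $r>0$. By (2.1) and (2.2), the process $Z^\nu_{t,z+re}$ never leaves $O$. If $\omega_f$ is a concave modulus of continuity of $f$, we get
$$V(\zeta)\le\hat V(\zeta+re)+\omega_f(r\exp(LT)),\qquad\zeta\in O_0 .$$
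Together with Step 1, this gives $V^*=\hat V^*$. Since $\hat V$ is lower semicontinuous, it also gives, on $O_0$,
$$\hat V(\zeta)\le V_*(\zeta)\le\liminf_{r\downarrow0}V(\zeta-re)\le\limsup_{r\downarrow0}V(\zeta-re)\le\hat V(\zeta).$$
This proves (3.5). By Proposition 6.3, $V$ is a solution.

**3.** Let $v$ be a bounded supersolution. Adding the same positive constant to $f$ and $v$, we may assume that $v\ge0$; Steps 1 and 2 apply to the new reward. Let $\hat V_N$ be the killed value function with control set $U\cap\bar B_N$, for $N$ large.

For the corresponding Hamiltonian, $v$ is still a supersolution, and $\hat V_N^*$ is a subsolution on $\{\hat V_N^*>0\}$ by Proposition 6.3(iii). Theorem 3.3 applies to this bounded control set, with $\Lambda=\exp(\lambda(T-t))(1+|z|^2)$ and $\lambda$ large. Hence $\hat V_N^*\preceq v$. By lower semicontinuity and (3.3),
$$\hat V_N(\zeta)\le\liminf_{r\downarrow0}\hat V_N(\zeta-re)\le v(\zeta)\qquad\text{on }O_0 .$$
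Finally, $\sup_N\hat V_N=\hat V=V_*$ on $O_0$. $\square$

### 6.4 The uniqueness criterion

**Proof of Theorem 3.2.** We introduce a fourth statement:

(d) *every bounded subsolution for $0$ is non-positive.*

We prove (c) ⇒ (a) ⇒ (b) ⇒ (d) ⇒ (c).

**1. (c) implies (a).** Let $\Gamma:=\Gamma_{u,v}$ and $M:=\sup\Gamma<\infty$. By Proposition 6.1, $\Gamma$ is a subsolution for $0$ on $\{\Gamma>0\}$. By Proposition 6.3, $Mp_R$ is a non-negative supersolution for $0$, and it equals $M$ on $O\cap\{|z|>R\}$.

The gap between these two functions therefore vanishes for $|z|>R$. Proposition 6.2 gives $\Gamma\preceq Mp_R$, and by (3.3),
$$\Gamma(t,z)\le M\sup\{p_R(\zeta'):\zeta'\in O_0,\ |z'|\le|z|+1\}.$$
By (N), the right-hand side tends to $0$ as $R\to\infty$.

**2. (a) implies (b) and the final assertions.** Let $\Phi_1,\Phi_2$ be bounded solutions, with upper envelopes $u_i$ and lower envelopes $v_i\le u_i$. By (3.3) and semicontinuity,
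$$u_1(\zeta)\le\liminf_{r\downarrow0}v_2(\zeta+re)\le\limsup_{r\downarrow0}u_2(\zeta+re)\le u_2(\zeta)\qquad\text{on }\bar O,$$
$$v_1(\zeta)\le\liminf_{r\downarrow0}v_1(\zeta-re)\le\limsup_{r\downarrow0}u_1(\zeta-re)\le v_2(\zeta)\qquad\text{on }O.$$
By symmetry, all these inequalities are equalities. Since $V$ is a solution, this proves (b), the equality of the lower envelopes, and (3.6). The first chain also applies to any bounded subsolution $u_1$, with $\Phi_2=V$, and shows that $u_1\le V^*$.

If a function on an interval has one-sided limits everywhere, these limits differ at countably many points at most. At all other points of a vertical half-line in $O_0$ we have $V_*=V^*$, and hence $\Phi=V$.

**3. (b) implies (d).** We use Perron's method. Suppose that $u_0$ is a bounded subsolution for $0$ with a positive supremum. By scaling, $\sup u_0=1$. Fix $M>2\|f\|_\infty$. By Lemma 6.3, there is a largest subsolution $\bar u$ for $f$ with $\bar u\le M$. It dominates the subsolutions $V^*$ and $Mu_0-\|f\|_\infty$. Hence $\bar u$ is bounded and
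$$\sup\bar u>\|f\|_\infty\ge\sup V^*.$$
To contradict (b), it remains to show that the lower envelope $\bar v$ of $\bar u$ on $O_0$ is a supersolution. The terminal condition holds because $\bar v\ge V_*$.

Suppose that $\bar v-\varphi$ has a strict local minimum, equal to $0$, at $\zeta_0\in O_0$, and that $\partial_t\varphi+\langle c(\cdot,a),J\varphi\rangle>0$ at $\zeta_0$ for some $a\in U$. Then $\zeta_0$ is not a local maximum of $\varphi$. Since $\varphi\le\bar v\le M$ near $\zeta_0$, it follows that $\varphi(\zeta_0)<M$.

Take a small ball around $\zeta_0$, and then $\delta>0$ small. On this ball, $\varphi+\delta$ is a subsolution bounded above by $M$, and it is smaller than $\bar u$ near the sphere. Replacing $\bar u$ by $\max(\bar u,\varphi+\delta)$ on the ball gives a subsolution bounded above by $M$. It exceeds $\bar u$ at some points near $\zeta_0$, which contradicts maximality.

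**4. (d) implies (N).** The functions $p_R^*$ are upper semicontinuous and decrease in $R$. Their infimum is therefore their upper relaxed limit. By Proposition 6.3 and Lemma 6.3, it is a bounded subsolution for $0$, so it vanishes by (d). Dini's theorem for upper semicontinuous functions gives uniform convergence on compact subsets of $\bar O$.

**5. (d) implies (A).** Suppose that (A) fails for some $R$. Then $\mathcal C\neq\emptyset$. The functions $(z,b)\mapsto\langle b,J\chi(z)\rangle$, with $\chi\in C^2(\mathbb R^{d+1})$, form a linear subspace of $C(\bar B_R\times\mathcal C)$. This subspace does not meet the open convex cone of negative functions. By the Hahn–Banach and Riesz theorems, there is a probability measure $\varpi$ on $\bar B_R\times\mathcal C$ with
$$\int\langle b,J\chi(z)\rangle\,\varpi(dz,db)=0\qquad\text{for all }\chi\in C^2(\mathbb R^{d+1}).\tag{6.6}$$
Let $S$ be the support of its first marginal. We claim that
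$$G(J\psi(z_0))\ge0\quad\text{whenever }\psi\in C^2\text{ has a local minimum on }S\text{ at }z_0.\tag{6.7}$$

Suppose not. After adding a constant and a quartic term, we have $\psi(z_0)=0$ and, for some $\rho>0$,
$$\psi\ge|z-z_0|^4\ \text{ on }S\cap\bar B_{2\rho}(z_0),\qquad G(J\psi)<0\ \text{ on }\bar B_{2\rho}(z_0).$$
Let $h(s):=-\big((\rho^4/2-s)^+\big)^3$. This function is $C^2$, concave and non-decreasing. Let $\chi$ be the product of $h(\psi)$ with a smooth cut-off that equals $1$ on $B_\rho(z_0)$ and is supported in $B_{2\rho}(z_0)$.

Then $\chi$ vanishes near $S\setminus B_\rho(z_0)$. On $S\cap B_\rho(z_0)$, since the matrix component of each $b\in\mathcal C$ is non-negative,
$$\langle b,J\chi\rangle\le h'(\psi)\langle b,J\psi\rangle\le0 .$$
The last inequality is strict near $z_0$. This contradicts (6.6) and proves (6.7).

Property (6.7) is invariant under translations of $S$. For $\lambda$ large, the compact set $K:=[0,T/2]\times(S+\bar B_1+\lambda e)$ is contained in $O_0$. Each of its time sections is a union of translates of $S$. If $\mathbf 1_K-\varphi$ has a local maximum at a point of $K$, then (6.7) and Lemma 6.1 give $H_*\varphi=-\infty$ there. Outside $K$, the function $\mathbf 1_K$ locally coincides with the subsolution $0$. Thus $\mathbf 1_K$ is a subsolution for $0$, which contradicts (d). $\square$

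**Proof of Corollary 3.1.** Let $f_n$ be continuous and compactly supported, with $f_n=f$ on $B_n$ and $|f_n|\le|f|$. Since $U$ is bounded, $\mathbb E|Z^\nu_{t,z}(T)|^p\le C_p(1+|z|^p)$ for every $p\geq1$, uniformly in $\nu$. Hence $V$ has polynomial growth, and the value functions for $f_n$ converge to $V$ uniformly on bounded subsets of $O_0$.

By Theorem 3.1, Lemma 6.3 and the stability of supersolutions under this convergence, $V$ is a solution. Theorem 3.3, with $\Lambda=\exp(\lambda(T-t))(1+|z|^2)^p$ for large $p$ and then large $\lambda$, gives (a) for functions of polynomial growth. Step 2 above gives the remaining assertions. $\square$

## Appendix: Viable controls without a feedback selection

**Proof of Proposition 3.1.** Write $y_0:=w(t_0,x_0)$. Suppose that $U_\gamma\cap\bar B_M\ne\emptyset$ near $(t_0,z_0)$. We shall construct an admissible control from a point below the graph of $w$.

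**1.** Choose a small cylinder $Q=[t_0,t_1]\times\bar B_\rho(x_0)$, with $t_1<T$, on which $\phi\ge w$. Then choose a small $\varepsilon>0$ such that $\phi\ge w+2\varepsilon$ on
$$\partial_pQ:=Q\cap\{t=t_1\text{ or }|x-x_0|=\rho\}.$$
Set
$$\ell(t,z):=y-\phi(t,x)+\varepsilon,\qquad\Sigma:=\{(t,z):(t,x)\in Q,\ 0<\ell\le2\varepsilon\}.$$
For $Q$ and $\varepsilon$ small enough, $U_\gamma\cap\bar B_M\neq\emptyset$ on $\Sigma$. By continuity, $\Sigma$ is covered by countably many open balls $B^i$, to which correspond controls $a_i\in U\cap\bar B_M$ with
$$|\sigma_Y(\cdot,a_i)-\sigma_X(\cdot,a_i)^\top D\phi|<\ell,\qquad\mu_Y(\cdot,a_i)-\mathcal L_X^{a_i}\phi>0\tag{A.1}$$
on the closure of the concentric ball $2B^i$ of twice the radius.

**2.** Start at $(t_0,z_0-\varepsilon e/2)\in\Sigma$. Take the least $i$ such that the current point lies in $B^i$, use $a_i$ until the exit from $2B^i$, and repeat. Stop the procedure as soon as $(s,X(s))\in\partial_pQ$ or $\ell=2\varepsilon$. Let $\theta\le t_1$ be the limit of the switching times, which are constant once the procedure has stopped. Use $a_1$ after $\theta$. This defines a bounded control in $\mathcal U^{t_0}$.

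By (A.1), along the trajectory and on $[t_0,\theta]$,
$$d\ell=\alpha\,ds+\ell\,\beta^\top dW,\qquad\alpha\ge0,\quad|\beta|\le1 .$$
Hence $\ell$ dominates $\varepsilon/2$ times the stochastic exponential of $\int\beta^\top dW$, which is positive on the closed interval $[t_0,\theta]$. Almost every path therefore stays in a compact subset of $\Sigma$ up to $\theta$.

This compact set is covered by finitely many of the $B^i$, so the path uses only finitely many indices. Each completed step moves the point by at least the smallest of the corresponding radii. By continuity of the path, the procedure stops after finitely many steps.

**3.** In both stopping cases, $Y(\theta)\ge w(\theta,X(\theta))+\varepsilon$. Thus $(\theta,Z(\theta))$ lies in a fixed compact subset of $O$. By (S2), $\mathcal U_{t_0,z_0-\varepsilon e/2}\ne\emptyset$, which contradicts $w(t_0,x_0)=y_0$. This proves the first assertion.

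**4.** Suppose that $F^{\phi*}(t_0,z_0,j)<\infty$ for some $j$. Then $U_\gamma\neq\emptyset$ near $(t_0,z_0)$ for some $\gamma>0$. If $U$ is bounded or (3.4) holds, the solutions of $\sigma_Y=\sigma_X^\top D\phi$ are locally uniformly bounded, which contradicts the first assertion.

Under [4, Assumption 3.1], with $D\phi$ Lipschitz, these solutions admit a continuous selection whose value at $(t_0,z_0)$ is arbitrarily close to a given element of $U_\gamma(t_0,z_0)$. Near $(t_0,z_0)$, such a selection is bounded and belongs to $U_{\gamma/2}$. This gives the same contradiction. $\square$
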